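\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\av}[1]{\langle #1 \rangle_{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pw}{P_{\rm w}}
\begin{document}

\title{A short proof of the waiting-time exponents of\\
priority queues with bursty arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Masuda, Kim, and Kahng studied a priority queue that receives tasks in
independent batches, with sizes distributed by a power law of exponent
$\gamma>2$, and executes one task per time step with probability $\mu>0$.
Using generating functions, they found that the steady-state waiting-time
distribution $\Pw(\tau)$ decays with exponent $\gamma-1$ if the mean batch
size is below $\mu$. Otherwise the exponent is $(2\gamma-3)/(\gamma-1)$ for
$\gamma\le3$ and $3/2$ for $\gamma>3$. We give a short proof of this result
for the distribution $\Pw$ that they defined. The cycle lemma and a beta
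integral express $\Pw(\tau)-\Pw(\tau+1)$ exactly through two independent
counts, the numbers of arrivals and of execution attempts in $\tau$ steps.
The exponents then follow from two classical estimates for sums of
independent variables, whose proofs are included. We also obtain all the
prefactors, and show that the power law carries a factor $\sqrt{\ln\tau}$
when $\gamma=3$ and the mean batch size is at least $\mu$.
\end{abstract}

\maketitle

\section{Introduction}

The time that a person takes to answer a message often has a power-law
distribution. Barab\'asi explained this by a queue in which tasks are ranked
by random priorities~\cite{Barabasi}, a relative of Cobham's priority
queue~\cite{Cobham}. Grinstein and Linsker (GL) treated a version with
variable queue length by mapping it to a random walk~\cite{GL}. They found
that the waiting-time distribution $\Pw(\tau)$ decays as $\tau^{-3/2}$ when
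tasks arrive at least as fast as they can be executed. Masuda, Kim, and Kahng
(MKK) let the tasks arrive in batches with a power-law size distribution of
exponent $\gamma>2$~\cite{MKK}. Their main result, reproduced in
Table~\ref{table1}, gives the exponent of $\Pw$ in terms of $\gamma$ and the
load.

The derivation of MKK expands the generating functions of the queue length and
of the first-passage time in several ranges of $\gamma$. The second function
is known only implicitly, and is found by assuming a power-law form. The two
expansions are composed, the integral over the priority is split at a
crossover, and a Tauberian theorem is applied. Rigorous asymptotics exist for
related quantities at a fixed load, such as low-priority waiting times in a
two-class queue~\cite{AW} and busy periods~\cite{DMT,Zwart,DS}. To average
such results over the priority, one would need estimates that remain uniform
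as the drift of the walk vanishes, of the kind studied in
Ref.~\cite{Wachtel}. Saichev and Sornette averaged over the drift within a
diffusion approximation~\cite{SS}.

In this paper, we integrate over the priority exactly, before taking any
limit. For $\gamma>2$, and with $\Pw$ defined as by MKK, this proves all of
Table~\ref{table1} in the form of pointwise asymptotics with explicit
prefactors. We do not compute the queue-length distribution or solve an
implicit equation, and we need no Tauberian or local limit theorem. The
random-walk picture and the reduction of an overloaded queue to a critical one
come from Refs.~\cite{GL,MKK}. The combinatorial tools are classical and are
credited where they appear. The step that we have not seen elsewhere is the
exact formula~\eqref{eq:exact} and its use to obtain the exponents.

\section{Model}

At time $t=1,2,\ldots$, a batch of $n_t$ tasks arrives, where
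$\Prob(n_t=n)=\lambda_n$. Every task carries a priority that is uniform on
$[0,1]$. An execution is then attempted ($d_t=1$) with probability
$\mu\in(0,1]$, and otherwise $d_t=0$. An attempt removes the task of highest
priority, if the queue is not empty. All these random choices are independent.
We write $f\sim g$ for $f/g\to1$ and assume only that
\begin{equation}
\sum_{n>k}\lambda_n\sim Ck^{1-\gamma}\quad(k\to\infty),
\qquad C>0,\quad\gamma>2.
\label{eq:tail}
\end{equation}
The MKK model has $\lambda_n=\lambda n^{-\gamma}/\zeta(\gamma)$ for $n\ge1$,
with $0<\lambda\le1$, so that $C=\lambda/[(\gamma-1)\zeta(\gamma)]$. We denote
the mean batch size $\av{n}$ by $\nu$.

Fix a priority $x$, and let $b_t$ be the number of tasks in batch $t$ with
priority at least $x$. The number $m_t$ of such tasks in the queue obeys
\begin{equation}
m_t=\max(m_{t-1}+X_t,0),\qquad X_t\equiv b_t-d_t\ge-1.
\label{eq:lindley}
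\end{equation}
The random walk $S_t\equiv X_1+\cdots+X_t$, $S_0=0$, has drift $-A(x)$, where
\begin{equation}
A(x)\equiv\mu-\nu(1-x).
\end{equation}
Let $\tilde Q_x(m)\equiv\lim_{t\to\infty}\Prob(m_t=m)$ for an initially empty
queue. Let $G_x(m,\tau)$ be the probability that $m+S_t$ first reaches $0$ at
$t=\tau$. The waiting-time distribution is defined as in Eq.~(1) of
Ref.~\cite{MKK}:
\begin{equation}
\Pw(\tau)=\int_0^1dx\sum_{m=0}^{\infty}\tilde Q_x(m)G_x(m,\tau),
\qquad\tau\ge1.
\label{eq:def}
\end{equation}
Thus a task waits until the steady-state backlog above it, together with the
later arrivals above it, has been cleared. As in Ref.~\cite{MKK}, the task's
own batch and its own execution time are not added.

\bigskip\noindent
{\bf Theorem}: Assume Eq.~\eqref{eq:tail} and $0<\mu\le1$, and let
$\tau\to\infty$. If $\nu<\mu$, then
\begin{equation}
\Pw(\tau)\sim C\tau^{1-\gamma}\int_0^1
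\left(\frac{1-x}{A(x)}\right)^{\gamma-1}dx.
\label{eq:sub}
\end{equation}
If $\nu\ge\mu$, put $\beta\equiv\min(\gamma-1,2)$, $r\equiv\mu/\nu$, and, for
$\gamma>3$, $\sigma^2\equiv r^2\av{n(n-1)}+2\mu(1-\mu)$. Then
\begin{equation}
\Pw(\tau)\sim\frac{1}{\nu\,(2-1/\beta)\,\Gamma(1/\beta)}\,
\frac{a_\tau}{\tau^2},
\label{eq:crit}
\end{equation}
where
\begin{equation}
a_t\equiv
\begin{cases}
r\left[\,C\,|\Gamma(2-\gamma)|\,t\,\right]^{1/(\gamma-1)}, & 2<\gamma<3,\\
r\left[\,(C/2)\,t\ln t\,\right]^{1/2}, & \gamma=3,\\
\left[\,\sigma^2t/2\,\right]^{1/2}, & \gamma>3.
\end{cases}
\label{eq:a}
\end{equation}
In particular, $\alpha\equiv-\lim\ln\Pw(\tau)/\ln\tau$ is given by
Table~\ref{table1}.

\begin{table}[!h]
\caption{The exponents $\alpha$ found by MKK. For $\gamma=3$ and $\nu\ge\mu$,
the power $\tau^{-3/2}$ is multiplied by $\sqrt{\ln\tau}$. In all other cases,
$\tau^\alpha\Pw(\tau)$ has a finite positive limit.}
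\label{table1}
\begin{ruledtabular}
\begin{tabular}{lcc}
 & $\nu<\mu$ & $\nu\ge\mu$\\
\hline
$2<\gamma\le3$ & $\gamma-1$ & $(2\gamma-3)/(\gamma-1)$\\
$\gamma>3$ & $\gamma-1$ & $3/2$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{The steady state}

For an initially empty queue, Eq.~\eqref{eq:lindley} gives
$m_t=\max_{0\le k\le t}(S_t-S_k)$, which has the same distribution as
$\max_{0\le k\le t}S_k$~\cite{Lindley}. Hence
$\tilde Q_x(m)=\Prob(\sup_kS_k=m)$. By the law of large numbers, $\tilde Q_x$
vanishes if $A(x)<0$, and it is a stationary probability distribution if
$A(x)>0$. The integral in Eq.~\eqref{eq:def} therefore runs over
$x>x_M\equiv\max(0,1-\mu/\nu)$.

Fix such an $x$, and draw $m_0$ from $\tilde Q_x$, independently of the $X_t$.
The sequence $m_0,m_1,\ldots$ is then stationary. We have
\[
m_1-m_0=X_1+{\bf1}\{m_0=0,\ X_1=-1\}.
\]
The left-hand side has mean zero, even if $m_0$ has infinite mean. Indeed, it
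is the limit as $k\to\infty$ of $\min(m_1,k)-\min(m_0,k)$, which has mean zero
and is dominated by $|X_1|$. Taking means gives the only property of the
steady state that we need:
\begin{equation}
\tilde Q_x(0)\,\Prob(X_1=-1)=A(x).
\label{eq:balance}
\end{equation}

\section{First-passage probability}

Let $T\equiv\min\{t\ge0:m_t=0\}$. Since $m_t=m_0+S_t$ up to time $T$, the
integrand in Eq.~\eqref{eq:def} is $\Prob(T=\tau)$. For $t\ge1$, we shift time
by one step, as in Kac's recurrence argument~\cite{Kac}:
\[
\Prob(T=t)=\Prob(m_1>0,\ldots,m_t>0,\ m_{t+1}=0).
\]
The part of this event with $m_0>0$ is the event $T=t+1$. In the part with
$m_0=0$, the walk stays positive up to time $t$. Because it descends by at
most one per step, we must then have $S_t=1$ and $X_{t+1}=-1$. Independence
and Eq.~\eqref{eq:balance} give
\[
\Prob(T=t)-\Prob(T=t+1)=A(x)\,\Prob(S_1>0,\ldots,S_{t-1}>0,\ S_t=1).
\]

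Now we use the cycle lemma~\cite{DM,Raney}: if $t$ integers have sum $1$, then
exactly one of their $t$ cyclic shifts has all its partial sums positive. To
see this, take $0\le j<t$. The shift that begins with $X_{j+1}$ has the
partial sums $S_k-S_j$ for $j<k<t$ and $1+S_k-S_j$ for $0\le k\le j$. These
are all positive precisely when $j$ is the last index at which
$S_0,\ldots,S_{t-1}$ is minimal. All cyclic shifts of $(X_1,\ldots,X_t)$ have
the same distribution, so
\begin{equation}
\Prob(T=t)-\Prob(T=t+1)=\frac{A(x)}{t}\,\Prob(S_t=1).
\label{eq:cycle}
\end{equation}

\section{The waiting-time distribution}

Put $D(t)\equiv\Pw(t)-\Pw(t+1)$. Since $\sum_\tau\Pw(\tau)\le1$, we have
$\Pw(\tau)=\sum_{t\ge\tau}D(t)$, and it suffices to find the asymptotics of
$D(t)$.

Suppose first that $\nu\le\mu$, so that $x_M=0$. Let
\[
N\equiv n_1+\cdots+n_t,\qquad K\equiv d_1+\cdots+d_t.
\]
These two counts are independent and do not involve $x$. The event $S_t=1$
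says that exactly $K+1$ of the $N$ priorities are at least $x$. Given $N$ and
$K$, this is impossible if $N\le K$. If $N>K$, its probability is
$B(x)=\binom{N}{K+1}(1-x)^{K+1}x^{N-K-1}$, and Euler's beta integral gives
\[
\int_0^1B(x)\,dx=\frac1{N+1},\qquad
\int_0^1(1-x)B(x)\,dx=\frac{K+2}{(N+1)(N+2)}.
\]
Integrating Eq.~\eqref{eq:cycle} over $x$, we obtain the exact formula
\begin{equation}
tD(t)=\E h,\qquad
h\equiv\frac{{\bf1}\{N>K\}}{N+1}\left(\mu-\nu\,\frac{K+2}{N+2}\right).
\label{eq:exact}
\end{equation}

Note that $0\le h\le1$. By Hoeffding's inequality~\cite{Hoeffding}, the event
$\Omega_t\equiv\{|K-\mu t|\le t^{2/3}\}$ fails with probability at most
$2\exp(-2t^{1/3})$. Restricting Eq.~\eqref{eq:exact} to $\Omega_t$ thus causes
an error smaller than every power of $t$.

We evaluate Eq.~\eqref{eq:exact} with two textbook facts about independent
sums~\cite{IL,BB}. They do not involve the queue, and we prove them in the
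Appendix for completeness. We write $z^+\equiv\max(z,0)$.

\bigskip\noindent
{\bf Lemma}: Let $Z_t$ be the sum of $t$ independent copies of a variable
$\xi$ that is bounded below, has mean zero, and satisfies
$\Prob(\xi>u)\sim Cu^{1-\gamma}$ with $C>0$ and $\gamma>2$. Let
$\beta=\min(\gamma-1,2)$, and define $a_t$ by Eq.~\eqref{eq:a} with $r=1$ and
$\sigma^2=\E\xi^2$.

(a) The variables $Z_t/a_t$, $t\ge2$, are uniformly integrable, and
$\E Z_t^+\sim a_t/\Gamma(1/\beta)$.

(b) For each fixed $y>0$, $\Prob(Z_t>yt)\sim Cy^{1-\gamma}t^{2-\gamma}$.

\bigskip\noindent
{\sf Case (i): $\mu>\nu$.} Part (b), with $\xi=n_1-\nu$, gives
\begin{equation}
t^{\gamma-2}\,\Prob(N>yt)\to C(y-\nu)^{1-\gamma}\qquad(y>\nu).
\label{eq:ld}
\end{equation}
The limit is continuous at $y=\mu$, so
$\Prob(|N-\mu t|\le t^{2/3})=o(t^{2-\gamma})$. On $\Omega_t$, the events $N>K$
and $N>\mu t$ therefore agree except on a set of probability
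$o(t^{2-\gamma})$. On $\Omega_t\cap\{N>K\}$, we have uniformly
\[
th=g(N/t)+o(1),\qquad g(y)\equiv\mu(y-\nu)/y^2,
\]
and $g$ is bounded and continuous for $y\ge\mu/2$. Hence
\[
t^2D(t)=\E\left[g(N/t)\,{\bf1}\{N>\mu t\}\right]+o(t^{2-\gamma}).
\]
By Eq.~\eqref{eq:ld}, the distribution of $N/t$ given $N>\mu t$ converges to
the one with density proportional to $(y-\nu)^{-\gamma}$ on $y>\mu$. It
follows that
\begin{equation}
t^\gamma D(t)\to C(\gamma-1)\int_\mu^\infty g(y)(y-\nu)^{-\gamma}dy
=C(\gamma-1)\int_0^1\left(\frac{1-x}{A(x)}\right)^{\gamma-1}dx,
\end{equation}
where we substituted $y=\mu/(1-x)$. Summing $D(t)$ over $t\ge\tau$ proves
Eq.~\eqref{eq:sub}.

\bigskip\noindent
{\sf Case (ii): $\mu=\nu$.} Now
\[
h=\frac{\mu Z_t^+}{(N+1)(N+2)},\qquad Z_t\equiv N-K.
\]
The Lemma applies with $\xi=n_1-d_1$, whose variance for $\gamma>3$ is
$\av{n(n-1)}+2\mu(1-\mu)$. Define $V\equiv\mu t^2/[(N+1)(N+2)]$ on
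$\Omega_t\cap\{N\ge\mu t/2\}$, and $V\equiv0$ elsewhere. For large $t$, we
have $t^2h\,{\bf1}_{\Omega_t}=Z_t^+V$. Moreover, $0\le V\le4/\mu$, and
$V\to1/\mu$ in probability by the law of large numbers. The uniform
integrability in part (a) allows us to replace $V$ by its limit:
\begin{equation}
t^3D(t)=\E\left[Z_t^+V\right]+o(1)
\sim\frac{\E Z_t^+}{\mu}\sim\frac{a_t}{\mu\,\Gamma(1/\beta)}.
\end{equation}
Since $\sum_{t\ge\tau}a_tt^{-3}\sim a_\tau\tau^{-2}/(2-1/\beta)$, this proves
Eq.~\eqref{eq:crit} for $r=1$.

\bigskip\noindent
{\sf Case (iii): $\mu<\nu$.} Discard all tasks with priority below $x_M=1-r$,
and stretch $[x_M,1]$ linearly onto $[0,1]$. This leaves
Eq.~\eqref{eq:lindley} unchanged for $x>x_M$. Hence $\Pw=r\Pw'$, where $\Pw'$
belongs to the queue whose batch size $n'$ is obtained by keeping each task
independently with probability $r$. We have $\E n'=\mu$ and
$\E[n'(n'-1)]=r^2\av{n(n-1)}$.

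To find the tail of $n'$, let $R_k$ be the position of the $k$th success in
independent trials with success probability $r$. Then $R_k\ge k$, and
$R_k/k\to1/r$ almost surely. Equation~\eqref{eq:tail} and bounded convergence
give
\[
k^{\gamma-1}\,\Prob(n'\ge k)
=\E\Big[k^{\gamma-1}\sum_{n\ge R_k}\lambda_n\Big]\to Cr^{\gamma-1}.
\]
Case (ii) thus applies to $\Pw'$, with $Cr^{\gamma-1}$ in place of $C$.
Multiplying by $r$ yields Eq.~\eqref{eq:crit} and completes the proof of the
Theorem.

\section{Discussion and Summary}

Both columns of Table~\ref{table1} come from Eq.~\eqref{eq:exact}, which
measures by how much the arrivals exceed the execution attempts. For
$\nu<\mu$, an excess requires one batch of size of order $t$, and this gives
$\alpha=\gamma-1$. For $\nu=\mu$, an ordinary fluctuation of size $a_t$ is
enough, and this gives $\alpha=2-1/\beta$. At $\gamma=3$, the fluctuation is
of order $\sqrt{t\ln t}$. The exponent $3/2$ listed by MKK is therefore
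correct at that point, although the decay is not a pure power law.

Equation~\eqref{eq:cycle} is of the ballot type familiar in queueing
theory~\cite{Takacs}. It is equivalent, by Lagrange inversion, to the
generating-function identity in Eq.~(48) of Ref.~\cite{MKK}, which is used
there only for the GL model. In the form~\eqref{eq:cycle}, the dependence on
$x$ is polynomial once $N$ and $K$ are given. The integral over $x$ then turns
the local probability $\Prob(S_t=1)$ into a simple average, and the crossover
near $x_M$ never has to be analyzed.

\appendix*
\section{Two estimates for independent sums}

\subsection{The mean positive part}

We prove part (a) of the Lemma by the usual method of characteristic
functions~\cite{IL}. Let $\phi(\theta)\equiv\E e^{i\theta\xi}$. As
$\theta\downarrow0$,
\begin{equation}
\phi(\theta)-1\sim
\begin{cases}
C\,|\Gamma(2-\gamma)|\,(-i\theta)^{\gamma-1}, & 2<\gamma<3,\\
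-C\theta^2\ln(1/\theta), & \gamma=3,\\
-\sigma^2\theta^2/2, & \gamma>3.
\end{cases}
\label{eq:phi}
\end{equation}
The last line is Taylor's formula. For the others, we use that $\xi$ is
centered and bounded below to write
\[
\phi(\theta)-1=i\theta\int_0^\infty(e^{i\theta u}-1)\,\Prob(\xi>u)\,du
+O(\theta^2).
\]
For $\gamma<3$, substitute $v=\theta u$, and use dominated convergence and
$\int_0^\infty(e^{iv}-1)v^{1-\gamma}dv=\Gamma(2-\gamma)(-i)^{\gamma-2}$. For
$\gamma=3$, discarding $u>1/\theta$ and replacing $e^{i\theta u}-1$ by
$i\theta u$ in the remaining range each cost $O(\theta^2)$.

By Eqs.~\eqref{eq:a} and \eqref{eq:phi},
$\phi(\theta/a_t)^t\to\exp[(-i\theta)^\beta]$ for $\theta>0$. Thus $Z_t/a_t$
converges in distribution to a variable $Y$ with this characteristic function.
Fix $p\in(1,\beta)$. The same equations give, for large $t$ and
$0<\theta\le1$,
\[
|1-\phi(\theta/a_t)^t|\le t\,|1-\phi(\theta/a_t)|\le{\rm const}\times\theta^p.
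\]
For $\theta>1$, the left-hand side is at most $2$. The identity
$|z|=(2/\pi)\int_0^\infty(1-\cos\theta z)\,\theta^{-2}d\theta$ and dominated
convergence now yield
\[
\frac{\E|Z_t|}{a_t}\to\E|Y|
=\frac2\pi\,{\rm Re}\int_0^\infty\frac{1-e^{(-i\theta)^\beta}}{\theta^2}\,
d\theta
=\frac2\pi\,\Gamma\Big(1-\frac1\beta\Big)\sin\frac\pi\beta
=\frac{2}{\Gamma(1/\beta)}.
\]
Here we used
$\int_0^\infty(1-e^{-w\theta^\beta})\,\theta^{-2}d\theta
=\Gamma(1-1/\beta)\,w^{1/\beta}$ with $w=e^{i\pi(1-\beta/2)}$. Convergence in
distribution, together with $\E|Z_t|/a_t\to\E|Y|<\infty$, implies uniform
integrability. Finally, $\E Z_t^+=\E|Z_t|/2$ because $\E Z_t=0$.

\subsection{One large jump}

For part (b), we use an iteration that goes back to
Hoffmann-J{\o}rgensen~\cite{HJ}. Choose an integer $j\ge1$ with
$(a_t/t)^j=o(t^{2-\gamma})$, which is possible because $\beta>1$. Put
$\delta\equiv y/(2j)$, and call a summand of $Z_t$ large if it exceeds
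$\delta t$. We split the event $Z_t>yt$ by the number of large summands.

Two or more large summands occur with probability
$O(t^{4-2\gamma})=o(t^{2-\gamma})$.

If no summand is large, cut the path $Z_0=0,Z_1,\ldots,Z_t$ into stages, each
ending as soon as it has gained more than $\delta t$. Every stage gains at
most $2\delta t$, so $Z_t>yt$ requires at least $j$ completed stages. By the
strong Markov property, Doob's maximal inequality, and part (a), this has
probability at most
\[
\Prob\Big(\max_{k\le t}Z_k>\delta t\Big)^j
\le\left(\frac{\E Z_t^+}{\delta t}\right)^j=o(t^{2-\gamma}).
\]

The contribution of exactly one large summand is
\[
t\,\E\left[{\bf1}\{\mbox{no summand of $Z_{t-1}$ is large}\}\;
\bar F\big(\max(\delta t,\ yt-Z_{t-1})\big)\right],
\]
where $\bar F(u)\equiv\Prob(\xi>u)$. The indicator tends to $1$ in probability,
$Z_{t-1}/t\to0$ by the law of large numbers, and $\delta<y$. Therefore
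$t^{\gamma-1}$ times the expression in square brackets tends to
$Cy^{1-\gamma}$ in probability. It is also bounded by
$t^{\gamma-1}\bar F(\delta t)=O(1)$, and bounded convergence proves part (b).

\end{document}
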